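\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\Rr}{\mathcal R}
\newcommand{\F}{\mathsf F}

\title{\bf Does Orthogonalization Amplify Clipping Bias?\\ A Sharp Threshold for Private Muon under Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Per-example clipping leaves a directional error in the gradient. The known guarantees for differentially private Muon (DP-Muon) multiply this error by $\sqrt r$, where $r$ is the maximal rank of the weight matrix.
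We ask how much of this factor is a real loss of accuracy when the objective is strongly convex with condition number $\kappa$.
For $\kappa<3+2\sqrt2$, none of it is: DP-Muon reaches the error floor of clipped SGD, up to a constant independent of $r$.
For every $\kappa>3+2\sqrt2$, there are datasets with quadratic average loss on which the floor is larger by a positive power of $r$, at every batch size.
The full factor $\sqrt r$ is never attained: the worst-case amplification is $r^{1/2-\Theta(1/\log\kappa)}$.
The upper bounds replace the loss by Lyapunov functions that discount small singular values. The lower bound builds a cascade in which fast, small oscillations bias slower and larger ones.
\end{abstract}

\section{Introduction}

Muon \citep{jordan} moves each weight matrix along the polar factor of its momentum. This step is a linear minimization oracle (LMO) over the spectral-norm ball \citep{pethick}. A private version is obtained by feeding it the clipped and noised gradients of DP-SGD \citep{abadi}.

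\citet{gaponov} analyze this method assuming only that the per-example gradients have centered variance at most $\sigma^2$. They show that clipping at threshold $c$ produces a positive multiple of $\nabla f+e$, where the residual $e$ has Frobenius norm at most of order
\[
b_c:=\min\{\sigma,\sigma^2/c\}.
\]
The LMO ignores the positive multiple, and they obtain a floor of order $\sqrt r\,b_c$ on the nuclear norm of the gradient. Clipped SGD has a floor of order $b_c$ on the Frobenius norm \citep{koloskova}.

The factor $\sqrt r$ has two possible readings. It may be a change of units, since the nuclear norm can exceed the Frobenius norm by exactly this much. It may also mean that Muon settles much farther from the minimizer than SGD does. Strongly convex objectives separate the two, because there the Frobenius norm of the gradient determines both the distance to the minimizer and the excess loss, up to the condition number. We therefore ask: \emph{by how much does orthogonalization amplify the clipping residual on a strongly convex objective?}

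\paragraph{Key observation: the residual must travel across scales.}
An error of Frobenius norm $b$ can reverse the update in $r$ singular directions only if most of the corresponding singular values are of order at most $b/\sqrt r$. A Lyapunov function that discounts such directions pays less than the loss does. For example, the gradient $x|x|$ of the cubic spectral potential satisfies
\begin{equation}\label{eq:intro}
\langle x|x|,U\rangle\ \ge\ \|x\|_2^2-2\|m-x\|_2^2
\end{equation}
for every polar factor $U$ of $m$, with no dependence on the rank. Here $|x|=(x^\top x)^{1/2}$ and $\|\cdot\|_2$ is the Frobenius norm.

On the other hand, curvature couples the scales. An oscillation of many small singular values acts as a gradient error on fewer, larger ones, with a gain that can approach $(\kappa-1)/(2\sqrt\kappa)$. This gain crosses one at $\kappa_\star:=3+2\sqrt2$, exactly where \eqref{eq:intro} stops giving descent.

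\paragraph{Contributions.}
Put $\F(\Gamma):=\min\{\Gamma\sigma^2/c,\ \sqrt\Gamma\,\sigma\}$ for $\Gamma\ge1$. Then $\F(1)=b_c$ and $\F(\Gamma)\le\Gamma b_c$, with equality when $c\ge\sqrt\Gamma\sigma$.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item \textbf{No amplification below the threshold.} For $\kappa<\kappa_\star$, the floor of DP-Muon is $\mathcal O_\kappa(b_c)$ at every rank (Theorem~\ref{thm:upper}).
\item \textbf{A power of the rank is always saved.} For every finite $\kappa$, the floor is $\mathcal O_\kappa(\F(r^{\theta_+}))$ with $\theta_+\le\frac12-\frac1{32\log(1+\kappa)}$ (Theorem~\ref{thm:upper}). The same exponent replaces $\frac12$ in the sampling and privacy terms.
\item \textbf{The threshold and the logarithm are sharp.} For every $\kappa>\kappa_\star$ and all $c,\sigma$, the floor can be $\Omega_\kappa(\F(r^{\theta_-}))$, where $\theta_->0$ and $\theta_-\ge\frac12-\frac9{\log\kappa}$ (Theorem~\ref{thm:lower}). The dataset does not depend on the stepsize, momentum, batch size, or horizon.
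\end{itemize}

\paragraph{Closest work.}
The form of the algorithm, the positive-ray decomposition, the projective error, and the splitting of the momentum error all come from \citet{gaponov}. \citet{kimfan} prove stationarity bounds for private Muon whose clipping term also carries $\sqrt r$. \citet{bhusal} write the clipping residual as a covariance and study how it changes the polar factor of a single batch. We know of no earlier result relating the rank dependence of the floor to the condition number.

\section{Setup and Algorithm}

We minimize $f=\frac1n\sum_{i=1}^nf_i$, with differentiable $f_i$, over $\X=\prod_j\R^{m_j\times n_j}$. Elements of $\X$ are viewed as block-diagonal matrices. One block gives Muon on a single layer, several blocks give layer-wise Muon, and $1\times1$ blocks give sign descent.

Write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_\star$ for the spectral, Frobenius, and nuclear norms, and $s_i(\cdot)$ for singular values. Let $d=\dim\X$ and $r=\sum_j\min\{m_j,n_j\}$, so that $\|v\|_2\le\sqrt r\|v\|$ and $\|v\|_2\le\|v\|_\star\le\sqrt r\|v\|_2$. The set of polar factors of $m$ is
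\[
\Pol(m):=\{U\in\X:\ \|U\|\le1,\ \langle U,m\rangle=\|m\|_\star\}=-\mathrm{LMO}(m).
\]
It is the subdifferential of the nuclear norm and is unchanged by positive rescaling of $m$.

Let $a_c(v):=c/\max\{c,\|v\|_2\}$ and $\clip_c(v):=a_c(v)v$. Given a stepsize $\gamma>0$ and $\alpha\in(0,1)$, DP-Muon starts from $m_0=0$ and, for $k=0,\dots,K-1$, sets
\begin{equation}\label{eq:alg}
m_{k+1}=(1-\alpha)m_k+\alpha\Bigl(\frac1B\sum_{i\in S_k}\clip_c(\nabla f_i(x_k))+z_k\Bigr),\qquad
x_{k+1}=x_k-\gamma U_k,\quad U_k\in\Pol(m_{k+1}).
\end{equation}
The batches $S_k$ are uniform subsets of size $B$, the noise is $z_k\sim\mathcal N(0,c^2\sigma_{\rm DP}^2I)$, and all of these are independent. Ties in $\Pol$ are broken by any fixed rule. By post-processing, the iterates inherit the privacy guarantee of DP-SGD.

\begin{assumption}\label{as:sc}
With respect to $\|\cdot\|_2$, the function $f$ is $\mu$-strongly convex and $L$-smooth. Its minimizer is $x^\star$, and $\kappa:=L/\mu$.
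\end{assumption}

\begin{assumption}\label{as:var}
The bound $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|_2^2\le\sigma^2$ holds at every $x$.
\end{assumption}

As in \citet{gaponov}, nothing else is assumed about the individual losses. We measure accuracy by the tail average
\[
\overline G_K:=\frac1{\lceil K/2\rceil}\sum_{k=\lfloor K/2\rfloor+1}^K\|\nabla f(x_k)\|_2 .
\]
Since $2\mu(f-f^\star)\le\|\nabla f\|_2^2\le2L(f-f^\star)$, our bounds also describe the square root of the excess loss. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide factors that depend only on $\kappa$. Logarithms are natural.

\section{Theory: How Curvature Limits the Amplification}

\subsection{Which residuals clipping can produce}

Let $\bar g(x):=\frac1n\sum_i\clip_c(\nabla f_i(x))$ and $b(g):=\sigma^2/\max\{c,\sigma,\|g\|_2\}\le b_c$. The first lemma is Lemma~1 of \citet{gaponov} with $b_c$ improved to $b(g)$. This improvement is the source of the square root in $\F$.

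\begin{lemma}[Positive-ray decomposition]\label{lem:ray}
Let Assumption~\ref{as:var} hold and put $g=\nabla f(x)$. Then $\bar g(x)=\lambda(g+e)$ with $\lambda\in[\frac12a_c(g),\frac32a_c(g)]$ and $\|e\|_2\le4b(g)$. Moreover, $\frac1n\sum_i\|\clip_c(\nabla f_i(x))-\bar g(x)\|_2^2\le4a_c(g)^2\sigma^2$.
\end{lemma}

Apart from its size, there is essentially no constraint on the residual as a function of $x$.

\begin{lemma}[Converse]\label{lem:converse}
Let $\nabla f$ be Lipschitz, and let $e:\X\to\X$ be continuous and compactly supported, with $\|e(x)\|_2\le b(\nabla f(x))/20$. For every compact $\mathcal B\subset\X$ and $\delta>0$, there are $\lambda_0>0$ and losses $f_1,\dots,f_n$ with Lipschitz gradients and average $f$ such that Assumption~\ref{as:var} holds and, for each $x\in\mathcal B$,
\[
\|\bar g(x)/\lambda-\nabla f(x)-e(x)\|_2\le\delta\qquad\text{for some }\lambda\ge\lambda_0 .
\]
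\end{lemma}

\subsection{Two potentials for the polar step}

We measure the projective error in Frobenius norm: $\Rr(m,g):=\inf_{\lambda>0}\|m/\lambda-g\|_2$. With $f$ as the Lyapunov function, the usual estimate \citep{cutkosky,gaponov} gives
\begin{equation}\label{eq:usual}
\langle g,U\rangle\ge\|g\|_2-2\sqrt r\,\Rr(m,g),\qquad g=\nabla f(x),\quad U\in\Pol(m).
\end{equation}
The next two lemmas lower the power of $r$. In both, $x$ and $m$ are arbitrary, $g=\nabla f(x)$, $U\in\Pol(m)$, and only Assumption~\ref{as:sc} is used. They therefore apply to gradient errors of any origin.

\begin{lemma}[Cubic potential]\label{lem:cubic}
Let $\kappa<\kappa_\star$, so that $\varrho:=\sqrt2\,\frac{\kappa-1}{\kappa+1}<1$. The convex function $\V(x):=\frac{L^2}{3(1-\varrho)}\sum_is_i(x-x^\star)^3$ satisfies
\[
\langle\nabla\V(x),U\rangle\ge\|g\|_2^2-\frac8{(1-\varrho)^2}\Rr(m,g)^2 .
\]
\end{lemma}

For larger $\kappa$ the potential has to adapt to $f$. Let
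\[
V_h(x):=\min_{\|y-x\|\le h}f(y)-f^\star
\]
be the excess loss that remains after the best move of spectral norm $h$.

\begin{lemma}[Envelope potential]\label{lem:envelope}
Let $\kappa\ge1$ and $\beta:=1/(16\log(1+\kappa))$. The convex function $\V(x):=8L^\beta\int_0^\infty\beta h^{\beta-1}V_h(x)\,dh$ has a subgradient $\V'(x)$ with
\[
\langle\V'(x),U\rangle\ge\|g\|_2^{1+\beta}-32\,r^{(1-\beta)/2}\,\Rr(m,g)^{1+\beta}.
\]
\end{lemma}

\subsection{Convergence of DP-Muon}

Set $\theta_+:=0$ if $\kappa<\kappa_\star$, and $\theta_+:=\frac12-\frac1{32\log(1+\kappa)}$ otherwise. For $\eta\in(0,1)$, let
\[
R:=\|x_0-x^\star\|_2+\frac{2\gamma\sqrt r}\alpha,\qquad
\nu:=c\,\sigma_{\rm DP}\sqrt\alpha\Bigl(\sqrt d+\sqrt{2\log(K/\eta)}\Bigr).
\]

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:sc} and~\ref{as:var} hold, and put $\Gamma=r^{\theta_+}$. There is a constant $C_\kappa$, depending only on $\kappa$, such that if
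\begin{equation}\label{eq:cond}
L\gamma\sqrt r\le\frac{c\alpha}4,\qquad C_\kappa\Gamma\nu\le c,\qquad \gamma K\ge C_\kappa R,
\end{equation}
then, outside an event of probability $\eta$ determined by the privacy noise,
\[
\E_S\,\overline G_K\ \lesssim\ \F(\Gamma)+\Gamma\Bigl(\frac{L\gamma\sqrt r}\alpha+\sigma\sqrt{\frac\alpha B}+\nu\Bigr).
\]
Here $\E_S$ averages over the batches with the privacy noise held fixed.
\end{theorem}

The first two conditions are Frobenius versions of the stability and admissibility conditions of \citet{gaponov}. The third lets the iterates travel to the minimizer. At a fixed noise scale, $\gamma=(\log K)/K$ and $\alpha=K^{-2/3}$ make all terms other than $\F(\Gamma)$ of order $\widetilde{\mathcal O}(K^{-1/3})$.

\paragraph{Proof sketch.}
The main step is Lemma~\ref{lem:envelope}. Let $q_h$ be the gradient of $V_h$ and $\ell(h)=\|q_h\|_\star$. An ideal step would decrease $V_h$ at rate $\ell(h)$. The polar step may lose the singular values of $q_h$ below $Lh$, but strong convexity bounds their sum by $2(\ell(h)-\ell((1+\kappa)h))$. Under the weight $h^{\beta-1}$, this difference is a fraction $\mathcal O(\beta\log(1+\kappa))$ of the main term. It can thus be absorbed for $\beta$ of order $1/\log(1+\kappa)$. Lemma~\ref{lem:ray} then controls the projective error of the momentum. Appendix~\ref{app:upper} gives the proofs.

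\section{Lower Bound: How Curvature Carries the Bias Across Scales}

Call a choice of $(\gamma,\alpha,\sigma_{\rm DP},B)$ for each horizon $K$ a \emph{vanishing schedule} if
\[
\gamma K\to\infty,\qquad\gamma/\alpha\to0,\qquad\alpha(1+\sigma_{\rm DP}^2)\log K\to0 .
\]
The schedule above is an example, as is the fixed-noise schedule in Corollary~1 of \citet{gaponov}. Under such a schedule, only the clipping term in Theorem~\ref{thm:upper} survives.

For $\kappa>\kappa_\star$, let $\tau:=(\kappa-1)/(2\sqrt\kappa)>1$. Let $q\ge4$ be the smallest integer with $\tau(q-1)>q+3$, and define
\begin{equation}\label{eq:params}
\Lambda:=\tau\frac{q-1}{q+3}>1,\qquad M:=2q+1,\qquad Q:=M^2\lceil18\tau q^2\rceil^2,\qquad\theta_-:=\frac{\log\Lambda}{\log Q}>0 .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\kappa>\kappa_\star$, $r\ge2Q$, and $c,\sigma>0$. There are an initial point and a dataset on $\R^{r\times r}$, satisfying Assumptions~\ref{as:sc} and~\ref{as:var} with quadratic $f$, such that under every vanishing schedule
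\[
\overline G_K\ \gtrsim\ \F(r^{\theta_-})
\]
with probability tending to one. Moreover, $\theta_-\ge\frac12-\frac9{\log\kappa}$.
\end{theorem}

On the same dataset, replacing the polar factor by Euclidean normalization gives the floor $\mathcal O_\kappa(b_c)$. This is Theorem~\ref{thm:upper} with the weights arranged as a single row. The additional error is thus caused by orthogonalization.

\begin{corollary}\label{cor:law}
Fix a vanishing schedule. Let $\mathrm{Amp}(\kappa,r)$ be the supremum of $\limsup_K\E\,\overline G_K/b_c$ over all $c,\sigma>0$, initial points, and datasets on $\R^{r\times r}$ satisfying Assumptions~\ref{as:sc} and~\ref{as:var}. If $\kappa<\kappa_\star$, then $\mathrm{Amp}(\kappa,r)\lesssim1$. If $\kappa>\kappa_\star$ and $r\ge2Q$, then
\[
r^{\theta_-}\lesssim\mathrm{Amp}(\kappa,r)\lesssim r^{\theta_+},
\]
where $\theta_->0$ and both exponents are $\frac12-\Theta(1/\log\kappa)$.
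\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $\eta=K^{-2}$. The exceptional event contributes $o(1)$, since $\overline G_K=\mathcal O(K)$ on every run. For the lower bound, use Theorem~\ref{thm:lower} with $c\ge r^{\theta_-/2}\sigma$.
\end{proof}

\paragraph{Proof sketch of Theorem~\ref{thm:lower}.}
On diagonal matrices Muon is sign descent. Consider a group of coordinates with a positive average partial derivative. If the gradient sits on slightly fewer than half of them, the others can drift uphill fast enough to hold the group mean in place. Rotating the roles quickly keeps the coordinates close together.

This requires a rapid fluctuation of the gradient about as large as its mean. A Hessian of condition number $\kappa$ can generate that fluctuation from the motion of a larger group of coordinates, at a Euclidean amplitude about $\tau$ times smaller. We iterate the construction on a $Q$-ary tree, gaining a factor $\Lambda$ per level, and apply the clipping residual only at the leaves. Two further entries of the matrix serve as a clock, which makes the residual a function of $x$. Lemma~\ref{lem:converse} then supplies the dataset. Appendix~\ref{app:lower} gives the proofs.

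\subsection{Comparison with existing guarantees}

Table~\ref{tab:comp} lists the floors that the available results imply for $\|\nabla f\|_2$. The two earlier Muon bounds cover nonconvex objectives and control the larger nuclear norm, and we do not improve them in that setting. On strongly convex objectives, Theorem~\ref{thm:upper} improves their consequences for the distance to the minimizer and the excess loss by a power of $r$.

For a single matrix, the privacy term of \citet{gaponov} is proportional to the expected nuclear norm of a standard Gaussian matrix, which is of order $\sqrt{rd}$. Ours is proportional to $r^{\theta_+}\sqrt d$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Update}&\textbf{Objective}&\textbf{Clipping floor}\\
\midrule
\citet{koloskova}&SGD&smooth&$\Theta(b_c)$\\
\citet{kimfan}&Muon, Newton--Schulz&smooth&$\mathcal O(\sqrt r\,\E(\|\nabla f_i\|_2-c)_+)$\\
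\citet{gaponov}&Muon, exact LMO&smooth&$\mathcal O(\sqrt r\,b_c)$\\
\midrule
Theorem~\ref{thm:upper}&Muon, exact LMO&$\kappa<\kappa_\star$&$\mathcal O_\kappa(b_c)$\\
Theorem~\ref{thm:upper}&Muon, exact LMO&$\kappa<\infty$&$\mathcal O_\kappa(\F(r^{\theta_+}))$\\
Theorem~\ref{thm:lower}&Muon, exact LMO&quadratic, $\kappa>\kappa_\star$&$\Omega_\kappa(\F(r^{\theta_-}))$\\
\bottomrule
\end{tabular}
\caption{Worst-case floors on the Frobenius norm of the gradient under per-example clipping.}
\label{tab:comp}
\end{table}

\section{Related Work}

\paragraph{Muon and sign descent on convex problems.}
Sign descent and Muon can fail on nonsmooth convex functions \citep{karimireddy,parshakova}. On strongly convex quadratics, \citet{gonon} show that a constant stepsize can confine Muon to a lattice. The resulting error vanishes with the stepsize, unlike the floor studied here. \citet{xie} shows that the mean Muon step becomes a gradient step when Gaussian noise dominates. We work in the opposite regime, where momentum has averaged the noise out.

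\paragraph{Biased gradients.}
Clipping bias is studied by \citet{chen} and \citet{koloskova}, and SGD with general biased gradients by \citet{ajalloeian}. The lower bounds of \citet{koloskova} displace a fixed point of the method. That mechanism cannot give Theorem~\ref{thm:lower}: by Lemma~\ref{lem:ray}, every zero of $\bar g$ has $\|\nabla f\|_2\le4b_c$.

\paragraph{Tools.}
The function $V_h$ is a spectral-norm version of the ball envelope \citep{gruntkowska}. Gaining a small exponent by absorbing an error across scales is in the spirit of higher-integrability estimates for elliptic equations \citep{meyers}. Lemma~\ref{lem:polar} follows the standard proof of Klein's trace inequality \citep{carlen}. Shaping the response of a relay by a fast oscillation is known as dithering \citep{zames}. Lemma~\ref{lem:converse} uses the laminates of the calculus of variations \citep{muller}, and Lemma~\ref{lem:compact} is the usual compactness argument for differential inclusions \citep{aubin}.

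\section{Conclusion and Limitations}

The rank factor in the clipping floor of DP-Muon is only a change of units when $\kappa<3+2\sqrt2$. Above this threshold, a power of the rank is a real loss of accuracy in the worst case. The exponent approaches $\frac12$ at the rate $1/\log\kappa$.

We do not determine the exact exponent for a given $\kappa>\kappa_\star$, or the behavior at $\kappa=\kappa_\star$. The results assume an exact LMO and small filtered privacy noise, so they do not cover a fixed number of Newton--Schulz steps. The lower bound is a worst-case construction with large constants. Its individual losses are nonconvex and oscillatory, as Assumption~\ref{as:var} permits. It bounds the average gradient norm and not that of the best iterate.

\appendix

\section{Prerequisites}

We translate so that $x^\star=0$ and $f^\star=0$. For $g=\nabla f(x)$, Assumption~\ref{as:sc} gives $\mu\|x\|_2\le\|g\|_2\le L\|x\|_2$. It also gives $(L+\mu)\langle g,x\rangle\ge\mu L\|x\|_2^2+\|g\|_2^2$ \citep[Theorem~2.1.12]{nesterov}, or equivalently
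\begin{equation}\label{eq:sector}
\Bigl\|\frac2{L+\mu}\,g-x\Bigr\|_2\le\frac{\kappa-1}{\kappa+1}\|x\|_2 .
\end{equation}

\begin{lemma}[Polar inequalities]\label{lem:polar}
For $m,v\in\X$, $U\in\Pol(m)$, and $t>0$,
\begin{align}
\langle v|v|,U\rangle&\ge\|v\|_2^2-2\|m-v\|_2^2,\label{eq:pol1}\\
\langle v,U\rangle&\ge\|v\|_\star-2\sum_i\min\{s_i(v),t\}-\frac{\|m-v\|_2^2}{2t}.\label{eq:pol2}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $v,m,U$ are scalars. If $vm>0$, then $U=\sign v$ and both inequalities are clear. Otherwise $(m-v)^2\ge v^2$ and $vU\ge-|v|$. This gives \eqref{eq:pol1}, and it gives \eqref{eq:pol2} because $2(|v|-t)_+\le v^2/(2t)$.

For matrices, let $\hat v=\bigl(\begin{smallmatrix}0&v\\v^\top&0\end{smallmatrix}\bigr)$. Its nonzero eigenvalues are $\pm s_i(v)$, and $\widehat{v|v|}=\hat v|\hat v|$. We have $\|\hat U\|\le1$ and $\operatorname{tr}(\hat U\hat m)=\operatorname{tr}|\hat m|$. Hence $\hat U$ acts as $+1$ on the positive eigenspaces of $\hat m$ and as $-1$ on the negative ones. By symmetry it preserves the kernel. So $\hat m$ and $\hat U$ have a common orthonormal eigenbasis $(\omega_j)$, with eigenvalues $m_j$ and $U_j\in\Pol(m_j)$.

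Let $(v_i,\omega_i')$ be orthonormal eigenpairs of $\hat v$. Multiply the scalar inequalities for $(v_i,m_j,U_j)$ by $\frac12\langle\omega'_i,\omega_j\rangle^2$ and sum over $i,j$. The results are \eqref{eq:pol1} and \eqref{eq:pol2}.
\end{proof}

\section{DP-Muon Convergence}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:ray}}

Let $y=\nabla f_i(x)=g+\xi$ for a uniform index $i$. Put $\rho=\max\{c,\|g\|_2\}$ and $a=c/\rho$. The map $y\mapsto\max\{c,\|y\|_2\}$ is $1$-Lipschitz, so $|a_c(y)-a|\le a_c(y)\|\xi\|_2/\rho$. Therefore
\[
\clip_c(y)=ag+a\xi+\zeta,\qquad\zeta:=(a_c(y)-a)y,\qquad\|\zeta\|_2\le a\|\xi\|_2 .
\]
This gives the variance bound and $\bar g(x)=ag+\E\zeta$. If $\rho<4\sigma$, take $\lambda=a$. Then $\|e\|_2\le\sigma\le4b(g)$.

If $\rho\ge4\sigma$, let $\mathcal G=\{\|\xi\|_2\le\rho/2\}$. On $\mathcal G$ we have $a_c(y)\le2a$, and so $|a_c(y)-a|\le2a\|\xi\|_2/\rho$. Thus $\lambda:=a+\E[(a_c(y)-a)1_{\mathcal G}]$ lies in $[a/2,3a/2]$, and
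\[
\bar g(x)-\lambda g=\E\bigl[(a_c(y)-a)\xi\,1_{\mathcal G}+\zeta\,1_{\mathcal G^c}\bigr].
\]
On both events the integrand has norm at most $2a\|\xi\|_2^2/\rho$. The expectation therefore has norm at most $2a\sigma^2/\rho\le4\lambda b(g)$.\qed

\subsection{Proof of Lemma~\ref{lem:cubic}}

Since $\Pol(m/\lambda)=\Pol(m)$, it suffices here and in the next proof to treat $\Rr:=\|m-g\|_2$ in place of $\Rr(m,g)$. Put $m'=2m/(L+\mu)$. By \eqref{eq:sector} and convexity of the square,
\[
2\|m'-x\|_2^2\le\Bigl(\varrho\|x\|_2+\frac{2\sqrt2\,\Rr}L\Bigr)^2\le\varrho\|x\|_2^2+\frac{8\Rr^2}{(1-\varrho)L^2}.
\]
The gradient of $\frac13\sum_is_i(x)^3$ is $x|x|$. Apply \eqref{eq:pol1} to $m'$ and $v=x$, multiply by $L^2/(1-\varrho)$, and use $L\|x\|_2\ge\|g\|_2$.\qed

\subsection{Proof of Lemma~\ref{lem:envelope}}

Let $\varphi$ be the convex conjugate of $f$. It is $1/L$-strongly convex and $1/\mu$-smooth. By Fenchel duality,
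\[
V_h(x)=-\min_v\Phi_h(v),\qquad\Phi_h(v):=\varphi(v)-\langle v,x\rangle+h\|v\|_\star .
\]
Fix $x$. Let $q_h$ be the unique minimizer, which is continuous in $h$, and let $\ell(h)=\|q_h\|_\star$. Then $q_0=g$, and $q_h=0$ for $h\ge\|x\|$.

As a maximum of affine functions, $V_h(x)$ is convex in $(x,h)$, with subgradient $(q_h,-\ell(h))$. Hence $\ell$ is nonincreasing, $V_0-V_h=\int_0^h\ell$, and
\[
\V'(x):=8L^\beta\int_0^\infty\beta h^{\beta-1}q_h\,dh
\]
is a subgradient of $\V$. Put $I:=\int_0^\infty\beta h^{\beta-1}\ell(h)\,dh$. Note that $\beta\le1/11$.

\emph{Step 1: the distance from $q_h$ to $g$.} By strong convexity of $\Phi_0$,
\begin{equation}\label{eq:dist}
\frac{\|q_h-g\|_2^2}{2L}\le\Phi_0(q_h)-\Phi_0(g)=V_0-V_h-h\ell(h)=\int_0^h(\ell(s)-\ell(h))\,ds .
\end{equation}

\emph{Step 2: the small singular values of $q_h$.} Let $w$ be $q_h$ with its singular values capped at $Lh$. Then $\|q_h-w\|_\star=\ell(h)-\|w\|_\star$ and $\|w\|_2^2\le Lh\|w\|_\star$. Optimality of $q_h$ gives $\|x-\nabla\varphi(q_h)\|\le h$. So smoothness of $\varphi$ yields
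\[
\Phi_h(q_h-w)-\Phi_h(q_h)\le\langle x-\nabla\varphi(q_h),w\rangle+\frac{\|w\|_2^2}{2\mu}-h\|w\|_\star\le\frac{\kappa h}2\|w\|_\star .
\]
Put $h'=(1+\kappa)h$, so that $\Phi_{h'}=\Phi_h+\kappa h\|\cdot\|_\star$. Then
\[
\Phi_h(q_h)+\kappa h\,\ell(h')\le\Phi_{h'}(q_{h'})\le\Phi_{h'}(q_h-w)\le\Phi_h(q_h)+\kappa h\Bigl(\ell(h)-\frac12\|w\|_\star\Bigr).
\]
Consequently,
\begin{equation}\label{eq:small}
\sum_i\min\{s_i(q_h),Lh\}\le2\bigl(\ell(h)-\ell((1+\kappa)h)\bigr).
\end{equation}

\emph{Step 3: summing over scales.} Let $h_0=\Rr/(L\sqrt r)$. Apply \eqref{eq:pol2} with $v=q_h$ and $t=L\max\{h,h_0\}$. Use $\|m-q_h\|_2^2\le2\|q_h-g\|_2^2+2\Rr^2$ and \eqref{eq:dist}. Bound $\sum_i\min\{s_i(q_h),t\}$ by \eqref{eq:small} when $h>h_0$, and by $rt=\sqrt r\,\Rr$ otherwise. This gives
\[
\langle q_h,U\rangle\ge\ell(h)-4\bigl(\ell(h)-\ell((1+\kappa)h)\bigr)-\frac2h\int_0^h(\ell(s)-\ell(h))\,ds-
\begin{cases}3\sqrt r\,\Rr,&h\le h_0,\\ \Rr^2/(Lh),&h>h_0.\end{cases}
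\]
Integrate against $\beta h^{\beta-1}dh$. The function $\ell((1+\kappa)h)$ integrates to $(1+\kappa)^{-\beta}I$. By Fubini, $\frac1h\int_0^h\ell$ integrates to $I/(1-\beta)$. The coefficient of $I$ is therefore
\[
1-4\bigl(1-(1+\kappa)^{-\beta}\bigr)-\frac{2\beta}{1-\beta}\ge1-\frac14-\frac15\ge\frac12 .
\]
The last term integrates to $(3+\frac\beta{1-\beta})\sqrt r\,\Rr h_0^\beta$. Hence
\[
\langle\V'(x),U\rangle\ge4L^\beta I-32\,r^{(1-\beta)/2}\Rr^{1+\beta}.
\]

\emph{Step 4: a lower bound on $I$.} Assume $G:=\|g\|_2>0$. Monotonicity gives $\ell(s)\le Is^{-\beta}$ for all $s>0$. With \eqref{eq:dist}, we get
\[
G\le\ell(h)+\|q_h-g\|_2\le Ih^{-\beta}+\sqrt{2.2\,LIh^{1-\beta}} .
\]
At $h=G/L$ this reads $1\le u+\sqrt{2.2u}$, where $u=L^\beta I/G^{1+\beta}$. It follows that $u\ge\frac14$, that is, $4L^\beta I\ge G^{1+\beta}$.\qed

\subsection{The projective error of the momentum}

Write $g_k=\nabla f(x_k)$, $G_k=\|g_k\|_2$, $a_k=a_c(g_k)$, $\Delta=L\gamma\sqrt r$, and $k_{\rm b}=\lceil1/\alpha\rceil$. Let $\varepsilon_k$ be the clipped batch average minus $\bar g(x_k)$. With $w_j=\alpha(1-\alpha)^j$, put
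\[
N_k=\sum_{j=0}^kw_j\varepsilon_{k-j},\qquad P_k=\sum_{j=0}^kw_jz_{k-j}.
\]
The following is a Frobenius version of the tracking estimates of \citet{gaponov}.

\begin{lemma}[Tracking]\label{lem:track}
Let $\Delta\le c\alpha/4$. Then $\E_S\|N_k/a_k\|_2^2\le8\alpha\sigma^2/B$. With probability at least $1-\eta$ over the privacy noise, for all $k_{\rm b}\le k<K$,
\[
\Rr(m_{k+1},g_{k+1})\le75\,b(g_{k+1})+\frac{30\Delta}\alpha+\frac{5\|N_k\|_2}{a_k}+7\nu\Bigl(1+\frac{G_{k+1}}c\Bigr).
\]
\end{lemma}

\begin{proof}
Since $\|g_{k+1}-g_k\|_2\le\Delta$, both $a_k$ and $b(g_k)$ change by a factor of at most $\omega=1+\alpha/4$ per step. We use $(1-\alpha)\omega^2\le1-\alpha/2$ throughout.

Write $\bar g(x_k)=\lambda_k(g_k+e_k)$ as in Lemma~\ref{lem:ray}, and let $A_k=\sum_{j\le k}w_j\lambda_{k-j}$. For $k\ge k_{\rm b}$, the terms with $j\le1/\alpha$ give $A_k\ge\frac12e^{-1/4}(1-e^{-1})a_k\ge a_k/5$. Next,
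\[
m_{k+1}-A_kg_{k+1}=\sum_jw_j\lambda_{k-j}(g_{k-j}-g_{k+1})+\sum_jw_j\lambda_{k-j}e_{k-j}+N_k+P_k .
\]
The first sum has norm at most $\frac32a_k\Delta\alpha\sum_j(j+1)(1-\alpha/2)^j\le6a_k\Delta/\alpha$. The second has norm at most $12a_kb(g_k)\le15a_kb(g_{k+1})$.

The vector $P_k$ is an isotropic Gaussian with coordinate variance at most $\alpha c^2\sigma_{\rm DP}^2$. By Gaussian concentration and a union bound, $\max_k\|P_k\|_2\le\nu$ with probability at least $1-\eta$. Dividing by $A_k$ and using $1/a_k\le\frac54(1+G_{k+1}/c)$ proves the bound on $\Rr$.

Finally, condition on all the privacy noise and on the batches before step $k$. Then $a_k$ and $N_{k-1}$ are determined, and $\varepsilon_k$ is centered with second moment at most $4a_k^2\sigma^2/B$. So $Y_k=\E_S\|N_k/a_k\|_2^2$ satisfies $Y_k\le(1-\alpha/2)Y_{k-1}+4\alpha^2\sigma^2/B$, with $Y_{-1}=0$. This gives the first claim.
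\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\kappa<\kappa_\star$, take $p=2$ and $\V$ from Lemma~\ref{lem:cubic}. Otherwise take $p=1+\beta$ and $\V$ from Lemma~\ref{lem:envelope}. In both cases there is $A\asymp1/L$ with
\begin{equation}\label{eq:Vsize}
r^{-(p-1)/2}A\|\nabla f(x)\|_2^{p+1}\lesssim\V(x)\le A\|\nabla f(x)\|_2^{p+1}.
\end{equation}
For $p=2$ this follows by comparing the Schatten-$3$ and Frobenius norms. For $p<2$, use that $V_h\le L\|x\|_2^2/2$, that $V_h=0$ for $h\ge\|x\|_2$, and that $V_h\ge\mu\|x\|_2^2/8$ for $h\le\|x\|_2/(2\sqrt r)$.

\emph{One step.} Put $\Gamma_0=r^{1/p-1/2}\le\Gamma$ and $\Gamma_1=r^{(p-1)/4}$. Fix a level $G_*\ge0$ and define
\[
W_k=\bigl(\V(x_k)-AG_*^{p+1}\bigr)_+,\qquad
E_k=C\Gamma_1G_*+C\Gamma_0\Bigl(\frac{\sigma^2}{\max\{c,\sigma,G_*\}}+\frac\Delta\alpha+\frac{\|N_k\|_2}{a_k}+\nu\Bigr),
\]
where $C$ is large in terms of $\kappa$. On the event of Lemma~\ref{lem:track}, we claim that
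\begin{equation}\label{eq:step}
W_{k+1}\le W_k-\frac\gamma2G_{k+1}^p+\gamma E_k^p\qquad(k_{\rm b}\le k<K).
\end{equation}
If $W_{k+1}=0$, then \eqref{eq:Vsize} gives $G_{k+1}\le C\Gamma_1G_*\le E_k$, and the claim holds. If $W_{k+1}>0$, then $G_{k+1}>G_*$. Convexity and the relevant potential lemma, applied at $x_{k+1}$, give
\[
W_k-W_{k+1}\ge\gamma\langle\V'(x_{k+1}),U_k\rangle\ge\gamma G_{k+1}^p-C'\gamma\bigl(\Gamma_0\Rr(m_{k+1},g_{k+1})\bigr)^p
\]
with $C'\lesssim1$. Insert Lemma~\ref{lem:track}. By the second condition in \eqref{eq:cond}, the term containing $\nu G_{k+1}/c$ costs at most $\frac\gamma2G_{k+1}^p$. This proves \eqref{eq:step}.

\emph{Forgetting the initial point.} Let $y_k=W_k-\gamma\sum_{t=k_{\rm b}}^{k-1}E_t^p$. Then $y_{k+1}\le y_k-\frac\gamma2G_{k+1}^p$ and $y_k\le AG_k^{p+1}$.

Suppose that $u\ge\gamma/A$ and $y_k\le A(2u)^{p+1}$. Every step that ends above $Au^{p+1}$ decreases $y$ by at least $\gamma u^p/2$. So $y\le Au^{p+1}$ after at most $17Au/\gamma$ further steps. Apply this with $u=2^{-j}G_{k_{\rm b}}$ for $j=1,2,\dots$, as long as $u\ge\gamma/A$. By step $k_{\rm b}+17AG_{k_{\rm b}}/\gamma$ we have $y\le A(2\gamma/A)^{p+1}\lesssim\gamma(L\gamma)^p$.

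Since $G_{k_{\rm b}}\le LR$ and $k_{\rm b}\le R/\gamma$, the third condition in \eqref{eq:cond} places this step before $\lfloor K/2\rfloor$. Therefore
\[
\frac\gamma2\sum_{k=\lfloor K/2\rfloor+1}^KG_k^p\le y_{\lfloor K/2\rfloor}-y_K\lesssim\gamma(L\gamma)^p+\gamma\sum_{k=k_{\rm b}}^{K-1}E_k^p .
\]
Take $\E_S$. Jensen's inequality with $1\le p\le2$, together with the moment bound in Lemma~\ref{lem:track}, gives
\[
\E_S\overline G_K\lesssim\Gamma_1G_*+\frac{\Gamma_0\sigma^2}{\max\{c,\sigma,G_*\}}+\Gamma\Bigl(\frac\Delta\alpha+\sigma\sqrt{\frac\alpha B}+\nu\Bigr).
\]

\emph{Choice of $G_*$.} If $p=2$, then $\Gamma_0=1$, and $G_*=0$ gives the floor $b_c$. If $p=1+\beta$, then $\Gamma_0\Gamma_1\le\Gamma$, because $\frac12-\frac\beta{1+\beta}+\frac\beta4\le\frac{1-\beta}2$. The choice $G_*=0$ gives a floor of at most $\Gamma\sigma^2/c$. The choice $G_*=\sigma\sqrt{\Gamma_0/\Gamma_1}$ gives at most $2\sqrt\Gamma\sigma$.\qed

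\section{The Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:converse}}

Write $H=\nabla f+e$.

\emph{A single point.} Fix $z$ with $e(z)\ne0$. Put $g=\nabla f(z)$, $\hat e=e(z)/\|e(z)\|_2$, $\rho=\max\{c,\sigma,\|g\|_2\}$, and $S=8\rho$. For $0\le\pi\le\pi_0:=\sigma^2/(2S^2)\le1/128$, consider the law with
\[
\text{mass }1-\pi\text{ at }g+\pi S\hat e,\qquad\text{mass }\pi\text{ at }g-(1-\pi)S\hat e .
\]
It has mean $g$ and variance at most $\sigma^2/2$. The clipping factors of the two points satisfy $a_1\ge16c/(17\rho)$ and $a_2\le16c/(111\rho)\le a_1/6$. The clipped mean is
\[
\lambda\Bigl(g+\frac{\pi(1-\pi)S(a_1-a_2)}\lambda\,\hat e\Bigr),\qquad\lambda=(1-\pi)a_1+\pi a_2\in\Bigl[\frac c{2\rho},a_1\Bigr].
\]
The coefficient of $\hat e$ is $0$ at $\pi=0$. At $\pi=\pi_0$ it is at least $\frac{127}{128}\cdot\frac56\cdot\frac{\sigma^2}{16\rho}\ge b(g)/20$. By continuity, some $\pi=\pi(z)$ gives the clipped mean $\lambda(z)H(z)$ exactly. If $e(z)=0$, take $\pi(z)=0$ and $\lambda(z)=a_c(\nabla f(z))$.

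\emph{Gluing.} Enlarge $\mathcal B$ to contain the unit neighborhood of the support of $e$. Choose a small side length $l\le d^{-1/2}$ and a large integer $N$. For $i\in[N]$, let grid $i$ be the grid of cubes of side $l$ shifted by $(il/N)(1,\dots,1)$.

Consider a cube whose center $z$ has $e(z)\ne0$. Let $\chi_z$ be a smooth cutoff with values in $[0,1]$, supported inside the cube, and equal to $1$ at distance at least $l/(3N)$ from its boundary. Let $k=\lfloor N\pi(z)\rfloor$, and let $T_k$ be the $N$-periodization of $1_{[0,k]}*1_{[0,1]}$. Since $\sum_{j=1}^NT_k(s+j)=k$ for all $s$, there is an $N$-periodic function $\Psi_z$ with
\[
\Psi_z'=S\,(k/N-T_k),\qquad\sum_{j=1}^N\Psi_z(s+j)=0 .
\]
Define $n=N^2$ losses by
\[
f_{ij}(x)=f(x)+\epsilon\sum_z\chi_z(x)\,\Psi_z\bigl(\langle\hat e(z),x\rangle/\epsilon+j\bigr),\qquad i,j\in[N],
\]
where $z$ runs over the finitely many such centers of grid $i$. These losses have Lipschitz gradients, average exactly to $f$, and equal $f$ outside $\mathcal B$. Take $\epsilon$ so small that the terms $\epsilon\Psi_z\nabla\chi_z$ have norm at most $1/N$. The differences $\nabla f_{ij}-\nabla f$ are then bounded uniformly in $l$ and $N$.

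Fix $x\in\mathcal B$, and let $z_i$ be the center of its cube in grid $i$. For all but at most $d$ indices $i$, the point $x$ is at distance at least $l/(3N)$ from the boundary of this cube. As $j$ varies, $T_k(s+j)$ equals $1$ at least $k-1$ times and equals $0$ at least $N-k-1$ times. So, for these $i$, the gradients $(\nabla f_{ij}(x))_j$ follow the two-point law at $z_i$, up to displacements $\mathcal O(l+1/N)$ and a fraction $\mathcal O(1/N)$ of exceptions.

The variance is thus at most $\sigma^2/2+\mathcal O(l+1/N)$. Since $\clip_c$ is bounded and $1$-Lipschitz,
\[
\bar g(x)=\frac1N\sum_i\lambda(z_i)H(z_i)+\mathcal O(l+1/N),
\]
uniformly on $\mathcal B$. The number $\lambda=\frac1N\sum_i\lambda(z_i)$ is bounded below by some $\lambda_0>0$ independent of $x$, $l$, and $N$. As $H$ is uniformly continuous near $\mathcal B$, the claim follows for small $l$ and large $N$.\qed

\subsection{The cascade}

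We first construct an exact trajectory of continuous-time sign descent with a time-dependent error. The parameters are those of \eqref{eq:params}. For vectors, $\Pol$ is the subdifferential of the $\ell_1$ norm.

\begin{lemma}[Cascade]\label{lem:cascade}
Let $J\ge1$, $b_0>0$, and $\Gamma=\Lambda^{J-1}$. There is a quadratic form $f_0$ in at most $2Q^J-2$ variables whose Hessian has spectrum in an interval $[\mu,\kappa\mu]\ni1$, and there are Lipschitz curves $z(t),e(t)$, $t\ge0$, starting at $0$, such that
\[
-\dot z\in\Pol(\nabla f_0(z)+e)\ \text{ a.e.},\qquad\|e(t)\|_2\le b_0,\qquad\|\nabla f_0(z(t))\|_2\lesssim\Gamma b_0 .
\]
Moreover, $\|\nabla f_0(z(t))\|_2\ge\Gamma b_0$ for all $t$ beyond some $t_0$.
\end{lemma}

\begin{proof}
\emph{The quadratic.} Index the variables $z_\iota$ by the non-root nodes of the complete $Q$-ary tree of depth $J$. The children of $\iota$ are $\iota l$ for $l\in[Q]$. For an internal node $\iota$, put
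\[
u_\iota=\frac1Q\sum_lz_{\iota l},\qquad v_{\iota l}=z_{\iota l}-u_\iota .
\]
Set $v_\iota=0$ at the root and $u_\iota=0$ at the leaves. Then $\|z\|_2^2=\sum_\iota(Qu_\iota^2+v_\iota^2)$. With $D=1+2\tau^2$, define
\[
f_0(z)=\frac12\sum_\iota\bigl(Qu_\iota^2+2\tau\sqrt Q\,u_\iota v_\iota+Dv_\iota^2\bigr).
\]
The matrix $\bigl(\begin{smallmatrix}1&\tau\\\tau&D\end{smallmatrix}\bigr)$ has eigenvalues $1+\tau^2\pm\tau\sqrt{1+\tau^2}$. They enclose $1$, and their ratio is $(\tau+\sqrt{1+\tau^2})^2=\kappa$. This proves the claim about the spectrum.

Put $P_\iota=u_\iota+\tau v_\iota/\sqrt Q$. Whenever $\sum_lu_{\iota l}=0$, differentiation gives
\begin{equation}\label{eq:grad}
\frac{\partial f_0}{\partial z_{\iota l}}=P_\iota+Dv_{\iota l}+\tau\sqrt Q\,u_{\iota l}.
\end{equation}

\emph{Two waveforms.} Let $w$ be the $M$-periodization of $\frac M{q-1}1_{[0,q-1]}*1_{[0,1]}$. It is $3$-Lipschitz and nonnegative, it is positive only on $(0,q)+M\mathbb Z$, and $|w-1|\le\frac{q+2}{q-1}\le2$.

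Let $\psi$ be $M$-periodic, equal to $-1$ on $[0,q)$ and to $\frac q{q+1}$ on $[q,M)$. Its integral over any interval is at most $q$ in absolute value. Since $M$ divides $Q$,
\begin{equation}\label{eq:balance}
\sum_{l=1}^Q(w(s+l)-1)=\sum_{l=1}^Q\psi(s+l)=0\qquad\text{for all }s .
\end{equation}

\emph{The trajectory.} Let $h_0=\Gamma b_0/\sqrt Q$ and $h_{j+1}=h_j/(\Lambda\sqrt Q)$. We define $u_\iota(t)$ and $v_\iota(t)$ from the root down. The invariant is that, at depth $j$, both $u_\iota$ and $P_\iota$ vanish at $t=0$, are bounded by $h_j$, and are $1/M$-Lipschitz. At the root take $u_\iota=P_\iota=\min\{t/M,h_0\}$.

For $\iota$ at depth $j\le J-2$, let $\epsilon=h_j/(Dq(q-1))$ and
\[
\phi(t)=\frac1\epsilon\Bigl(u_\iota(t)+\int_0^t\sign P_\iota\Bigr),\qquad
v_{\iota l}=\epsilon\int_0^{\phi}\psi(s+l)\,ds,\qquad
u_{\iota l}=\frac{P_\iota\,(w(\phi+l)-1)-Dv_{\iota l}}{\tau\sqrt Q}.
\]
Then $P_{\iota l}$ is given by the formula for $u_{\iota l}$ with $D$ replaced by $D-\tau^2\in[0,D]$. Since $D|v_{\iota l}|\le h_j/(q-1)$, both functions are bounded by $\frac{q+3}{q-1}\cdot\frac{h_j}{\tau\sqrt Q}=h_{j+1}$.

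The phase $\phi$ is $2/\epsilon$-Lipschitz, and $v_{\iota l}$ is $2$-Lipschitz. So both numerators have Lipschitz constant at most
\[
\frac2M+6Dq(q-1)+2D\le6Dq^2\le18\tau^2q^2\le\frac{\tau\sqrt Q}M .
\]
The invariant is preserved. At the leaves, set $v_{\iota l}=0$.

By \eqref{eq:balance}, $\sum_lv_{\iota l}=\sum_lu_{\iota l}=0$ at every internal node. Thus $z_{\iota l}:=u_\iota+v_{\iota l}$ has the prescribed means and deviations, and \eqref{eq:grad} applies.

\emph{The dynamics.} For $\iota$ at depth at most $J-2$, equation \eqref{eq:grad} gives $\partial f_0/\partial z_{\iota l}=P_\iota\,w(\phi+l)$. On the open set of times where this is nonzero, $\psi(\phi+l)=-1$. There $\dot z_{\iota l}=\dot u_\iota-\epsilon\dot\phi=-\sign P_\iota$, as required.

At the remaining times we need only $|\dot z_{\iota l}|\le1$. Over any time interval, the increment of $z_{\iota l}$ is $1+\bar\psi$ times that of $u_\iota$, plus $\bar\psi$ times that of $\int\sign P_\iota$. Here $\bar\psi\in[-1,\frac q{q+1}]$ is an average of $\psi$. The difference quotient is thus at most $(1+\bar\psi)/M+|\bar\psi|$ in absolute value. This expression is convex in $\bar\psi$ and equals $1$ at both endpoints.

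At a leaf $\iota l$, the partial derivative is $P_\iota$ and the speed is at most $1/M$. Put $e_{\iota l}=-P_\iota$ at the leaves and $e=0$ elsewhere. The inclusion now holds in every coordinate, and $\|e\|_2\le Q^{J/2}h_{J-1}=b_0$.

The partial derivatives at depth $j+1$ have Euclidean norm at most $3Q^{(j+1)/2}h_j=3\Gamma b_0\Lambda^{-j}$. These norms sum to $\lesssim\Gamma b_0$. For $t\ge t_0:=Mh_0$, the $Q$ partial derivatives at depth one have mean $h_0$, and hence norm at least $\sqrt Q\,h_0=\Gamma b_0$.
\end{proof}

\subsection{A stable periodic orbit}

Let $H$ be a continuous vector field, possibly depending on time. Call a Lipschitz curve a \emph{$\delta$-path} if, almost everywhere,
\[
\|\dot x\|\le1\qquad\text{and}\qquad\|H\|_\star+\langle H,\dot x\rangle\le\delta .
\]
The $0$-paths are the solutions of $-\dot x\in\Pol(H)$. If $-\dot x\in\Pol(m)$ and $\|m-H\|_2\le\delta/(2\sqrt r)$, then $x$ is a $\delta$-path.

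\begin{lemma}[Compactness]\label{lem:compact}
Let $\delta_i\to0$. On a bounded time interval, every sequence of $\delta_i$-paths with bounded initial points has a subsequence converging uniformly to a $0$-path.
\end{lemma}

\begin{proof}
By Arzel\`a--Ascoli, a subsequence converges uniformly to a curve with $\|\dot x\|\le1$. Its derivatives converge weakly in $L^2$. Hence $\int(\|H\|_\star+\langle H,\dot x\rangle)\,dt\le0$ in the limit. The integrand is nonnegative, so it vanishes almost everywhere.
\end{proof}

Applied to Euler polygons, the lemma also shows that $0$-paths exist.

\begin{lemma}[Trapping]\label{lem:trap}
Let $J,b_0,\Gamma$ be as in Lemma~\ref{lem:cascade}, and let $r\ge2Q^J$. On $\R^{r\times r}$ there are a quadratic $f$ satisfying Assumption~\ref{as:sc}, a continuous compactly supported field $e$, a compact set $\mathcal K$ with nonempty interior, and numbers $T,\delta>0$ such that:
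\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $\|e\|_2\le3b_0$, and $\|\nabla f\|_2\lesssim\Gamma b_0$ on the support of $e$;
\item every $\delta$-path of $H=\nabla f+e$ with $x(0)\in\mathcal K$ has $x(2T)\in\mathcal K$ and $\frac1{2T}\int_0^{2T}\|\nabla f(x(t))\|_2\,dt\ge\Gamma b_0/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=\bigl(\begin{smallmatrix}Z&O_1\\O_2&y\end{smallmatrix}\bigr)$ with $Z\in\R^{(r-1)\times(r-2)}$ and $y\in\R^{1\times2}$. Let $O$ be the part of $x$ in the two off-diagonal blocks. Place the variables of $f_0$ on the diagonal of $Z$, and let $f_1(Z)$ be $f_0$ plus half the sum of squares of the other entries of $Z$. Set
\[
f(x)=f_1(Z)+\tfrac12\|O\|_2^2+\tfrac12\|y\|_2^2 .
\]
Its Hessian has spectrum in $[\mu,\kappa\mu]$.

\emph{Step 1: a periodic input.} For a continuous input $e_1(t)$, consider
\begin{equation}\label{eq:Z}
-\dot Z\in\Pol(\nabla f_1(Z)+e_1(t)).
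\end{equation}
Solutions are unique forward in time, because monotonicity of $\Pol$ gives $\frac d{dt}f_1(Z-Z')\le0$ for any two of them. Also $\frac d{dt}f_1(Z)\le\sqrt r\|e_1\|_2$. When $e_1=0$, we have $\frac d{dt}f_1=-\|\nabla f_1\|_\star\le-\sqrt{2\mu f_1}$, so $Z$ reaches $0$ within time $\sqrt{2f_1/\mu}$.

Let $e_1$ equal the error of Lemma~\ref{lem:cascade}, placed on the diagonal, on $[0,t_1]$. Let it then decrease linearly to $0$ in time $b_0/\sqrt r$ and remain $0$ until time $T$. Let $\bar Z$ solve \eqref{eq:Z} from $0$. It follows the cascade until $t_1$. After that $f_1$ rises by at most $b_0^2$, and $\bar Z$ returns to $0$ in a time bounded independently of $t_1$.

We can therefore choose $t_1$ and $T$ so that $t_1-t_0\ge T/2$ and $\bar Z=e_1=0$ on $[T-3,T]$. Extend both periodically. Then $\|\nabla f_1(\bar Z)\|_2\lesssim\Gamma b_0$ at all times, and its average over a period is at least $\Gamma b_0/2$.

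\emph{Step 2: a clock.} Take a smooth simple closed curve $\mathsf c$ of length $T$ in the disc $\{\|y\|_2<b_0\}$. Parametrize it by arclength, and let $\mathsf n$ be its unit normal. Near the curve, write $y=\mathsf c(\vartheta)+s\,\mathsf n(\vartheta)$ with $\vartheta\in\R/T\mathbb Z$, and put
\[
F(y)=\frac{\mathsf c'(\vartheta)-s\,\mathsf n(\vartheta)}{\sqrt{1+s^2}} .
\]
The flow $\dot y=F(y)$ has $\dot s=-s/\sqrt{1+s^2}$, and it has $\dot\vartheta=1$ when $s=0$.

Let $\Omega=\{Z=\bar Z(\vartheta),\ s=0,\ O=0\}$. Near $\Omega$, let $e(x)$ be block diagonal with blocks $e_1(\vartheta)$ and $-y-b_0F(y)$. Multiply it by a continuous cutoff that equals $1$ near $\Omega$ and is supported so close to $\Omega$ that (i) holds. Near $\Omega$,
\[
H=\begin{pmatrix}H_Z&O_1\\O_2&H_y\end{pmatrix},\qquad H_Z=\nabla f_1(Z)+e_1(\vartheta),\qquad H_y=-b_0F(y).
\]

\emph{Step 3: exact paths near $\Omega$.} Consider a $0$-path in this region. Put $U=-\dot x$, with diagonal blocks $U_Z$ and $U_y$. Deleting the off-diagonal blocks does not increase the nuclear norm, so
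\[
-\frac d{dt}\frac{\|O\|_2^2}2=\|H\|_\star-\langle U_Z,H_Z\rangle-\langle U_y,H_y\rangle\ge\|H\|_\star-\|H_Z\|_\star-b_0\ge0 .
\]
Thus $\|O\|_2$ is nonincreasing. If it is constant, both inequalities are equalities, and
\begin{equation}\label{eq:decouple}
-\dot Z\in\Pol(H_Z),\qquad\dot y=F(y),\qquad\|H\|_\star=\|H_Z\|_\star+b_0 .
\end{equation}
The last identity holds at all times, by continuity. In particular, the only $0$-path from a point of $\Omega$ is the periodic motion along $\Omega$.

Define
\[
\mathcal K(\zeta_1,\zeta_2,\zeta_3)=\{\|Z-\bar Z(\vartheta)\|_2\le\zeta_1,\ |s|\le\zeta_2,\ \|O\|_2\le\zeta_3\}.
\]
By Lemma~\ref{lem:compact}, for small $\zeta_1>0$, every $\zeta_1$-path on $[0,2T]$ from $\mathcal K(\zeta_1,\zeta_1,\zeta_1)$ is uniformly close to a time shift of the periodic motion. Fix $\zeta_1$ so that each such path stays where the cutoff is $1$ and has average gradient norm at least $\Gamma b_0/3$. Require also that it has a time interval $\mathcal I$ of length $1$ on which $\vartheta\in[T-3,T]$ and $2f_1(Z)<\mu$. On $\mathcal I$ the input is zero, so $Z$ reaches $0$ during $\mathcal I$ whenever \eqref{eq:decouple} holds.

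For $0$-paths from $\mathcal K(\zeta_1,\zeta_1,\zeta_1)$, we obtain three facts.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item \emph{If $O(0)\ne0$, then $\|O(2T)\|_2<\|O(0)\|_2$.} Otherwise \eqref{eq:decouple} holds, and $H_Z=0$ at some time in $\mathcal I$. At that time $b_0=\|H\|_\star\ge\|H\|_2=(b_0^2+\|O\|_2^2)^{1/2}$, a contradiction.
\item \emph{If $O(0)=0$, then $|s(2T)|<|s(0)|$ or $s\equiv0$.} This follows from $\dot y=F(y)$.
\item \emph{If $O(0)=0$ and $s(0)=0$, then $x(2T)\in\Omega$.} Indeed, $Z=0=\bar Z(\vartheta)$ at some time in $\mathcal I$, and the path stays in $\Omega$ afterwards.
\end{enumerate}

\emph{Step 4: approximate paths.} Apply Lemma~\ref{lem:compact} three times on $[0,2T]$.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item By (c), there is $\zeta_2\in(0,\zeta_1]$ such that all $\zeta_2$-paths from $\mathcal K(\zeta_1,\zeta_2,\zeta_2)$ end with $\|Z-\bar Z(\vartheta)\|_2<\zeta_1$.
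\item By (b), there is $\zeta_3\in(0,\zeta_2]$ such that all $\zeta_3$-paths from $\mathcal K:=\mathcal K(\zeta_1,\zeta_2,\zeta_3)$ end with $|s|<\zeta_2$.
\item By (a), there is $\delta\in(0,\zeta_3]$ such that all $\delta$-paths from $\mathcal K$ end with $\|O\|_2<\zeta_3$.
\end{itemize}
A $\delta$-path from $\mathcal K$ satisfies all three conclusions, which proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The dataset.} Take $J=\lfloor\log_Q(r/2)\rfloor$, so that $\Gamma=\Lambda^{J-1}\asymp r^{\theta_-}$. Let $b_0$ be a small multiple, depending only on $\kappa$, of $\min\{\sigma^2/c,\sigma/\sqrt\Gamma\}$. Then $\Gamma b_0\asymp\F(r^{\theta_-})$.

Apply Lemma~\ref{lem:trap}. By part (i) and the choice of $b_0$, we have $\|e(x)\|_2\le b(\nabla f(x))/20$ everywhere. Let $\mathcal B$ be the set of points within spectral distance $2T$ of $\mathcal K$. Take the dataset given by Lemma~\ref{lem:converse} on $\mathcal B$, with accuracy $\delta':=\delta/(4\sqrt r)$. Let $x_0$ be an interior point of $\mathcal K$.

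\emph{The iterates.} The field $\bar g$ is Lipschitz and bounded by $c$. So there is a constant $L'$, depending on the dataset, such that every $x$ on the segment $[x_k,x_{k+1}]$ satisfies
\[
\|m_{k+1}-\bar g(x)\|_2\le c(1-\alpha)^{k+1}+\frac{L'\gamma}\alpha+\|N_k\|_2+\|P_k\|_2 .
\]
Here $N_k$ and $P_k$ are the filtered noises of Lemma~\ref{lem:track}. The $\varepsilon_k$ are martingale differences bounded by $2c$, and $\sum_jw_j^2\le\alpha$. Apply the Azuma--Hoeffding and Gaussian tail bounds to each coordinate, followed by a union bound. With probability at least $1-1/K$, the last two terms are
\[
\mathcal O\Bigl(c\sqrt{d\alpha(1+\sigma_{\rm DP}^2)\log(dK)}\Bigr)=o(1),
\]
uniformly in $k<K$. On this event, for a suitable constant $s_0$ and all large $K$, we have $\|m_{k+1}-\bar g(x)\|_2\le\lambda_0\delta'$ whenever $k\ge k_0:=\lceil s_0/\alpha\rceil$.

Interpolate the iterates linearly, with $x(\gamma k)=x_k$. After time $\gamma k_0$, and while the curve is in $\mathcal B$, we have $\|m_{k+1}/\lambda-H(x)\|_2\le2\delta'$ for some $\lambda>0$. The curve is then a $\delta$-path. Since $\gamma k_0\to0$, we also have $x_{k_0}\in\mathcal K$ for large $K$.

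A curve of speed at most one that starts in $\mathcal K$ stays in $\mathcal B$ for time $2T$. By Lemma~\ref{lem:trap}(ii) and induction, the curve returns to $\mathcal K$ after each successive window of length $2T$, with average gradient norm at least $\Gamma b_0/3$ on every window. As $\gamma\to0$ and $\gamma K\to\infty$, it follows that $\overline G_K\ge\Gamma b_0/4$ for large $K$.

\emph{The exponent.} The bound $\theta_-\ge\frac12-\frac9{\log\kappa}$ is trivial if $\log\kappa\le18$. Otherwise $q=4$, $\Lambda=3\tau/7$, and $\sqrt Q\le9\cdot289\,\tau$. Hence $\sqrt Q/\Lambda\le6069<e^9$. Also $Q\ge9\tau^2\ge\kappa$. Therefore
\[
\frac12-\theta_-=\frac{\log(\sqrt Q/\Lambda)}{\log Q}\le\frac9{\log\kappa},
\]
which completes the proof.\qed

\end{document}
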